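# When the augmented Lagrangian algorithm converges linearly on an infeasible smooth convex problem: a sufficient condition and the trust region case

Claude

*Autonomous unpublished manuscript*

This paper studies the augmented Lagrangian algorithm, with exactly solved subproblems, on possibly infeasible convex problems whose functions have locally Lipschitz gradients. For quadratic programs and large enough augmentation parameters, Chiche and Gilbert proved global linear convergence to the closest feasible problem. They asked whether this survives a trust region constraint.

We first assume that the closest feasible problem has a solution, and a feasible point satisfying its nonlinear constraints strictly. Each iteration then multiplies the distance to its dual solution set by at most $L/(L+r)$, for every parameter $r>0$, with $L$ affine in the initial distance.

We next answer the question for polyhedral constraints and a Euclidean ball kept in the subproblems. For parameters bounded and bounded away from zero, the constraint values converge linearly when the radius exceeds a critical value. At that value, they converge linearly if a multiplier exists, and with exact order $k^{-2/3}$ otherwise. Below it, the error is $O(1/k)$, and linear convergence fails for some starting point unless a collinearity condition holds. Tying the parameter to the multiplier of the ball restores global R-linear convergence for every noncritical radius.

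**Keywords:** augmented Lagrangian algorithm, augmentation parameter update, closest feasible problem, global error bound, global linear convergence, infeasible problem, trust region.

**AMS Subject Classification:** 49M29, 65K05, 90C20, 90C25.

## 1 Introduction

We are interested in the convex problem

$$\inf\,\{f(x): Ax\in C,\ x\in X\},\qquad X:=\{x\in P: c(x)\leqslant 0\}\neq\varnothing. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, and $P\subseteq\mathbb R^n$ and $C\subseteq\mathbb R^m$ are nonempty convex polyhedra. The function $f$ and the $p\geqslant0$ components of $c$ are convex and differentiable on $\mathbb R^n$, with locally Lipschitz gradients. A set $C$ of the same form as $X$ is also covered: take $(x,y)\in X\times C$ as the variable and $Ax-y\in\{0\}$ as the constraint.

The *augmented Lagrangian* (AL) algorithm starts from $\lambda_0\in\mathbb R^m$ and, given *augmentation parameters* $r_k>0$, computes

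$$(x_{k+1},y_{k+1})\in\mathop{\arg\min}_{(x,y)\in X\times C}\ f(x)+\lambda_k^{\mathsf T}(Ax-y)+\frac{r_k}2\|Ax-y\|^2, \tag{1.2}$$

$$s_{k+1}:=y_{k+1}-Ax_{k+1},\qquad \lambda_{k+1}:=\lambda_k-r_ks_{k+1}. \tag{1.3}$$

Problem (1.1) need not be feasible. Let $\bar s$ be the element of smallest norm in the set of *feasible shifts* $\mathcal S:=C-A(X)$. The *closest feasible problem* is

$$\inf\,\{f(x): Ax+\bar s\in C,\ x\in X\}, \tag{1.4}$$

and $\Lambda$ denotes its set of multipliers.

Our starting point is a theorem of Chiche and Gilbert [4; 2016, theorem 3.4], which extends the feasible case of Delbos and Gilbert [7; 2005]. Suppose that $f$ is quadratic, $X=\mathbb R^n$, $C$ is a box, and (1.4) has a solution. Then, for every $\beta>0$, there is an $L>0$ such that $\operatorname{dist}(\lambda_0,\Lambda)\leqslant\beta$ implies

$$\|s_{k+1}-\bar s\|\leqslant\frac L{r_k}\|s_k-\bar s\|\ \ (k\geqslant1),\qquad \operatorname{dist}(\lambda_{k+1},\Lambda)\leqslant\min\Big(\frac L{r_k},1\Big)\operatorname{dist}(\lambda_k,\Lambda)\ \ (k\geqslant 0). \tag{1.5}$$

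Section 5 of [4] asks whether this extends to other convex sets, and singles out the case where $X$ is a trust region.

Two later works consider general infeasible convex problems. Dai and Zhang [6; 2023] prove that $s_k\to\bar s$ when $\Lambda\neq\varnothing$, and obtain a linear rate by assuming an error bound. Andrews, Carpentier, and Taylor [2; 2025] dispense with multipliers and allow inexact subproblem solutions. They obtain sublinear estimates such as $\|s_k-\bar s\|=O(\sigma_k^{-1/2})$, where

$$\sigma_k:=r_0+\dots+r_{k-1},\qquad\sigma_0:=0.$$

For feasible problems, asymptotic linear rates under growth conditions on the dual function are given in [11, 5, 15; 1984-2023]. The derivation of dual error bounds from smoothness and polyhedrality goes back at least to Luo and Tseng [10; 1993], and is pursued in [12; 2015] for strongly convex objectives. We borrow that idea. The added difficulty is that $\lambda_k$ diverges when (1.1) is infeasible, so the bound must be uniform along an unbounded trajectory.

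The contributions of this paper are as follows.

1. **A stronger and more general form of (1.5)** (theorem 3.2). Suppose that (1.4) has a solution and a feasible point with $c(x)<0$, the strict inequality being void if $p=0$. Then (1.5) holds for problem (1.1). Moreover, $\min(L/r_k,1)$ is replaced by $L/(L+r_k)$, which is less than one for every $r_k$. One can take $L=L_0(1+\beta)$, and this growth in $\beta$ is optimal.

2. **An answer to the trust region question** (section 4). Let $X=\{x:\|x\|\leqslant\Delta\}$, and let $\Delta_0$ be the smallest norm of a minimizer of $\operatorname{dist}(Ax,C)$ on $\mathbb R^n$. When $\sigma_k\to\infty$, the behavior is given in the table below, where $\bar x$ solves (1.4). For parameters bounded and bounded away from zero, this yields a necessary and sufficient condition for linear convergence from every starting point (corollary 4.5).

| Case | Behavior |
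|---|---|
| $\Delta>\Delta_0$, or $\Delta=\Delta_0$ and $\Lambda\neq\varnothing$ | $\operatorname{dist}(\lambda_k,\Lambda)$ contracts by $L/(L+r_k)$ at every iteration |
| $\Delta=\Delta_0$ and $\Lambda=\varnothing$ | $\Vert s_k-\bar s\Vert\asymp\sigma_k^{-2/3}$ and $\Vert x_k-\bar x\Vert\asymp\sigma_k^{-1/3}$ |
| $\Delta<\Delta_0$ | $\sigma_k(x_k-\bar x)$ has an explicit limit; $\Vert s_k-\bar s\Vert$ is $O(1/\sigma_k)$, and is eventually either zero or bounded below by a power of $1/\sigma_k$ |

3. **An update rule that restores linear convergence** (theorem 5.1). The rule is $r_k=\rho(1+\|\mu_k\|)$, where $\mu_k$ is the multiplier of $c(x)\leqslant0$ in the last subproblem. For a ball of any radius $\Delta\neq\Delta_0$, and $\lambda_0$ in the domain of the dual function, it gives global R-linear convergence with rate $L/(L+\rho)$. A version for general nonlinear constraints is also proved.

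**Notation.** Norms are Euclidean. We write $T_C(y)$ and $N_C(y)$ for the tangent and normal cones, and $\operatorname{proj}_C$ for the projector. The relation $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$.

We use three elementary properties of a convex polyhedron $C$. If $v\in T_C(y)$, then $y+tv\in C$ for small $t\geqslant0$. If $y'\in C$ is close enough to $y$, then $N_C(y')\subseteq N_C(y)$. Finally, $C$ has only finitely many distinct normal cones.

## 2 Problem structure

### 2.1 The dual function

The following hypothesis is in force in the whole paper.

**Assumption 2.1** The set $\mathcal S$ has an element $\bar s$ of smallest norm, problem (1.4) has a solution $\bar x$, and the subproblems (1.2) met by the algorithm have solutions.

In the setting of [4], this reduces to the assumption made there [4; proposition 2.5]. It always holds when $X$ is bounded. We fix $\bar x$ and set $\bar y:=A\bar x+\bar s$. Since $\mathcal S$ is convex,

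$$\bar s^{\mathsf T}(s-\bar s)\geqslant0,\qquad\forall\,s\in\mathcal S. \tag{2.1}$$

Define

$$\varphi(x,y,\lambda):=\lambda^{\mathsf T}(y-Ax-\bar s)-f(x)+f(\bar x),\qquad D(\lambda):=\sup_{(x,y)\in X\times C}\varphi(x,y,\lambda).$$

Up to an additive constant, $D$ is the dual function of (1.4), denoted $\tilde\delta$ in [4]. It is closed and convex, and it is nonnegative because $\varphi(\bar x,\bar y,\lambda)=0$. The multiplier set is

$$\Lambda:=\{\lambda: D(\lambda)=0\}.$$

By (2.1),

$$D(\lambda-t\bar s)\leqslant D(\lambda)\quad\text{and}\quad\Lambda-t\bar s\subseteq\Lambda,\qquad\forall\,t\geqslant0. \tag{2.2}$$

### 2.2 A global error bound

**Assumption 2.2** The set $\Lambda$ is nonempty, and there is a pair $(x^\circ,y^\circ)\in P\times C$ with $c(x^\circ)<0$ such that $w:=y^\circ-Ax^\circ-\bar s$ is orthogonal to $\bar s$.

The main case is that of Slater's condition for the nonlinear constraints of (1.4):

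$$\exists\,x^\circ\in P:\qquad c(x^\circ)<0\quad\text{and}\quad Ax^\circ+\bar s\in C. \tag{2.3}$$

A nonzero $w$ will be needed at the critical trust region radius.

**Proposition 2.3 (global error bound)**

(i) *Condition (2.3) implies assumption 2.2, with $w=0$.*

(ii) *Under assumption 2.2, there is an $L_1>0$ such that*

$$\operatorname{dist}(\lambda,\Lambda)^2\leqslant L_1\big(1+\operatorname{dist}(\lambda,\Lambda)+|w^{\mathsf T}\lambda|\big)\,D(\lambda),\qquad\forall\,\lambda\in\mathbb R^m. \tag{2.4}$$

Proof. [Preliminaries] In case (i), set $y^\circ:=Ax^\circ+\bar s$, so that $w=0$. Consider the polyhedral cone

$$\mathcal K:=\{(h,v)\in T_P(\bar x)\times T_C(\bar y):\ \nabla c_j(\bar x)^{\mathsf T}h\leqslant0\text{ whenever }c_j(\bar x)=0\}.$$

For $(h,v)\in\mathcal K$, set $\psi_{h,v}(\lambda):=\lambda^{\mathsf T}(v-Ah)-\nabla f(\bar x)^{\mathsf T}h$.

Fix $(h,v)\in\mathcal K$. As the gradients are locally Lipschitz, there are $M,t_0>0$ such that, for $t\in[0,t_0]$ and all $j$,

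$$(\bar x+th,\bar y+tv)\in P\times C,\qquad c_j(\bar x+th)\leqslant Mt^2,\qquad f(\bar x+th)\leqslant f(\bar x)+t\nabla f(\bar x)^{\mathsf T}h+Mt^2.$$

Choose $\alpha>0$ with $\alpha c_j(x^\circ)\leqslant-M$ for all $j$, and reduce $t_0$ so that $\alpha t_0^2\leqslant\frac12$. By convexity, the pair

$$(x_t,y_t):=(1-\alpha t^2)(\bar x+th,\bar y+tv)+\alpha t^2(x^\circ,y^\circ)$$

belongs to $X\times C$. Since $\varphi(\cdot,\cdot,\lambda)$ is concave,

$$\varphi(x_t,y_t,\lambda)\geqslant(1-\alpha t^2)\big(t\psi_{h,v}(\lambda)-Mt^2\big)+\alpha t^2\big(w^{\mathsf T}\lambda-f(x^\circ)+f(\bar x)\big).$$

Hence there is an $N>0$, independent of $\lambda$, such that $\psi_{h,v}(\lambda)\geqslant0$ implies

$$D(\lambda)\geqslant\varphi(x_t,y_t,\lambda)\geqslant\frac t2\,\psi_{h,v}(\lambda)-N(1+|w^{\mathsf T}\lambda|)\,t^2,\qquad\forall\,t\in[0,t_0]. \tag{2.5}$$

Take a finite family of generators of $\mathcal K$. Denote by $\psi_i$ the associated functions, and choose $t_0$ and $N$ valid for all of them. We claim that

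$$\Lambda=\{\lambda:\psi_i(\lambda)\leqslant0\text{ for all }i\}. \tag{2.6}$$

If some $\psi_i(\lambda)>0$, then (2.5) with small $t>0$ gives $D(\lambda)>0$. Conversely, suppose that all $\psi_i(\lambda)\leqslant0$. For $(x,y)\in X\times C$, convexity gives $(x-\bar x,y-\bar y)\in\mathcal K$ and $\varphi(x,y,\lambda)\leqslant\psi_{x-\bar x,y-\bar y}(\lambda)\leqslant0$. Thus $D(\lambda)=0$.

[(i)] Suppose that the system in (2.6) is inconsistent. By Farkas' lemma, there is $(h,v)\in\mathcal K$ with $v=Ah$ and $\nabla f(\bar x)^{\mathsf T}h<0$. Since $w=0$, the corresponding pairs satisfy $y_t-Ax_t=\bar s$, so $x_t$ is feasible for (1.4). Then (2.5) with $\lambda=0$ gives $f(x_t)<f(\bar x)$ for small $t>0$, a contradiction.

[(ii)] Let $d:=\operatorname{dist}(\lambda,\Lambda)>0$. Hoffman's lemma [9; 1952], applied to the consistent system (2.6), gives an $H>0$ independent of $\lambda$ such that $d\leqslant H\max_i\psi_i(\lambda)$. Set

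$$N_\lambda:=N(1+|w^{\mathsf T}\lambda|),\qquad t:=\frac d{4HN_\lambda+d/t_0}.$$

Then $t\leqslant t_0$ and $N_\lambda t\leqslant d/(4H)$. By (2.5),

$$D(\lambda)\geqslant\frac{td}{4H}=\frac{d^2}{16H^2N_\lambda+4Hd/t_0},$$

which implies (2.4). □

### 2.3 The trust region problem

We call *trust region problem* the case $P=\mathbb R^n$ and $c(x)=\frac12(\|x\|^2-\Delta^2)$, with $\Delta>0$. Let $s_\infty$ be the element of smallest norm in the polyhedron $C-A(\mathbb R^n)$. The minimizers of $\operatorname{dist}(Ax,C)$ on $\mathbb R^n$ form the nonempty polyhedron $\mathcal M:=\{x:Ax+s_\infty\in C\}$. The *critical radius* is

$$\Delta_0:=\operatorname{dist}(0,\mathcal M).$$

Since $(\bar x,\bar y)$ minimizes $\frac12\|y-Ax\|^2$ on $X\times C$, there is a $\kappa\geqslant0$ such that

$$-\bar s\in N_C(\bar y),\qquad A^{\mathsf T}\bar s=\kappa\bar x,\qquad\kappa(\Delta-\|\bar x\|)=0. \tag{2.7}$$

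**Lemma 2.4 (the three regimes)** *For the trust region problem, $\kappa>0$ if and only if $\Delta<\Delta_0$. Furthermore:*

(i) *if $\Delta>\Delta_0$, then (2.3) holds;*

(ii) *if $\Delta=\Delta_0$ and $\Lambda\neq\varnothing$, then assumption 2.2 holds;*

(iii) *if $\Delta\leqslant\Delta_0$, then $\|\bar x\|=\Delta$ and there is a $\xi\in N_C(\bar y)$ with $A^{\mathsf T}\xi=-\bar x$, which we take to be $-\bar s/\kappa$ when $\kappa>0$. For all $(x,y)\in X\times C$,*

$$\tfrac12\|x-\bar x\|^2\leqslant-\bar x^{\mathsf T}(x-\bar x)\leqslant-\xi^{\mathsf T}(y-Ax-\bar s). \tag{2.8}$$

Proof. If $\Delta\geqslant\Delta_0$, then $\bar s=s_\infty$. Hence $A^{\mathsf T}\bar s=0$, and (2.7) gives $\kappa=0$. Conversely, if $\kappa=0$, then (2.7) shows that $(\bar x,\bar y)$ minimizes $\|y-Ax\|$ on $\mathbb R^n\times C$. Hence $\bar x\in\mathcal M$ and $\Delta\geqslant\Delta_0$.

[(i)] Take $x^\circ=\operatorname{proj}_{\mathcal M}(0)$.

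[(ii)] Take $(x^\circ,y^\circ)=(0,\bar y)$. Then $w=A\bar x$ is orthogonal to $\bar s$.

[(iii)] If $\Delta<\Delta_0$, the first claims follow from (2.7). If $\Delta=\Delta_0$, then $\bar x=\operatorname{proj}_{\mathcal M}(0)$, so $\|\bar x\|=\Delta$ and $-\bar x\in N_{\mathcal M}(\bar x)=A^{\mathsf T}N_C(\bar y)$.

The first inequality in (2.8) restates $\|x\|\leqslant\|\bar x\|$. The second follows from $-\bar x^{\mathsf T}(x-\bar x)=\xi^{\mathsf T}A(x-\bar x)$ and $\xi^{\mathsf T}(y-\bar y)\leqslant0$. □

When $\Delta\leqslant\Delta_0$, problem (1.4) may have no multiplier. The defect is measured by the vector

$$\bar h:=\operatorname{proj}_{\mathcal K_0}(-\nabla f(\bar x)),\qquad\mathcal K_0:=\{h:Ah\in T_C(\bar y),\ \bar x^{\mathsf T}h\leqslant0\}. \tag{2.9}$$

**Lemma 2.5 (approximate multipliers)** *Suppose that $\Delta\leqslant\Delta_0$. Then $\bar x^{\mathsf T}\bar h=0$ and $\nabla f(\bar x)^{\mathsf T}\bar h=-\|\bar h\|^2$. The set $\Lambda$ is nonempty if and only if $\bar h=0$. Moreover, there is an $\eta\in\mathbb R^m$ such that, for all $t>0$ and $(x,y)\in X\times C$,*

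$$\varphi(x,y,\eta+t\xi)\leqslant\frac{\|\bar h\|^2-\|t(x-\bar x)-\bar h\|^2}{2t}. \tag{2.10}$$

*In particular, $D(\eta+t\xi)\leqslant\|\bar h\|^2/(2t)$.*

Proof. We have $0\geqslant\bar x^{\mathsf T}\bar h=-\xi^{\mathsf T}A\bar h\geqslant0$, which is the first identity. The polar cone of $\mathcal K_0$ is $A^{\mathsf T}N_C(\bar y)+\mathbb R_+\bar x$. Moreau's decomposition gives the second identity, together with

$$-\nabla f(\bar x)=\bar h+A^{\mathsf T}\eta+\bar\mu\bar x\qquad\text{for some }\eta\in N_C(\bar y)\text{ and }\bar\mu\geqslant0.$$

Now $\lambda\in\Lambda$ means that $(\bar x,\bar y)$ maximizes $\varphi(\cdot,\cdot,\lambda)$ on $X\times C$. This reads $\lambda\in N_C(\bar y)$ and $-\nabla f(\bar x)-A^{\mathsf T}\lambda\in\mathbb R_+\bar x$. Such a $\lambda$ exists exactly when $-\nabla f(\bar x)$ lies in the polar cone, that is, when $\bar h=0$.

Finally, let $a:=x-\bar x$. The convexity of $f$, the inclusion $\eta\in N_C(\bar y)$, and (2.8) give

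$$\varphi(x,y,\eta+t\xi)\leqslant-(\nabla f(\bar x)+A^{\mathsf T}\eta)^{\mathsf T}a-\tfrac t2\|a\|^2\leqslant\bar h^{\mathsf T}a-\tfrac t2\|a\|^2.$$

This is (2.10). □

## 3 Global linear convergence

### 3.1 Convergence

We return to the general problem (1.1). By (1.3), the first order optimality conditions of (1.2) say that $(x_k,y_k)$ maximizes $\varphi(\cdot,\cdot,\lambda_k)$ on $X\times C$. Therefore, for $k\geqslant1$,

$$D(\lambda_k)=\varphi(x_k,y_k,\lambda_k),\qquad s_k-\bar s\in\partial D(\lambda_k),\qquad\lambda_k\in N_C(y_k). \tag{3.1}$$

This is Rockafellar's proximal interpretation of the algorithm [14; 1973]. As in Spingarn [16; 1987] and [4], we remove the drift of the multipliers. Set

$$\nu_k:=\lambda_k+\sigma_k\bar s,\qquad e_k:=\|s_k-\bar s\|,\qquad D_k:=D(\lambda_k),$$

so that $\nu_0=\lambda_0$ and $\nu_{k+1}=\nu_k-r_k(s_{k+1}-\bar s)$. Only $D_0$ may be infinite.

The next estimates are of a standard type; compare (ii) with [2; proposition 2.2].

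**Lemma 3.1 (basic estimates)**

(i) *The sequence $\{\|s_k\|\}_{k\geqslant1}$ is nonincreasing, and $D_{k+1}+r_ke_{k+1}^2\leqslant D_k$ for $k\geqslant0$.*

(ii) *For $k>j\geqslant0$, there holds $(\sigma_k-\sigma_j)e_k^2\leqslant2D_j$.*

(iii) *If $D(\zeta)<\infty$ and $k\geqslant0$, then*

$$\|\nu_{k+1}-\zeta\|^2+r_k^2e_{k+1}^2+2r_k\big(D_{k+1}-D(\zeta)\big)\leqslant\|\nu_k-\zeta\|^2, \tag{3.2}$$

$$\|\nu_k-\zeta\|^2\leqslant\|\lambda_0-\zeta\|^2+2\sigma_kD(\zeta). \tag{3.3}$$

Proof. [(i)] The monotonicity of $\partial D$ gives $(s_k-s_{k+1})^{\mathsf T}s_{k+1}\geqslant0$, hence $\|s_{k+1}\|\leqslant\|s_k\|$. The subgradient inequality gives

$$D_k-D_{k+1}\geqslant r_k(s_{k+1}-\bar s)^{\mathsf T}s_{k+1}. \tag{3.4}$$

By (2.1), the right hand side is at least $r_ke_{k+1}^2$.

[(ii)] For $j\leqslant i<k$, point (i) and (2.1) give

$$2(s_{i+1}-\bar s)^{\mathsf T}s_{i+1}\geqslant\|s_{i+1}\|^2-\|\bar s\|^2\geqslant\|s_k\|^2-\|\bar s\|^2\geqslant e_k^2.$$

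Sum (3.4) over these indices and use $D_k\geqslant0$.

[(iii)] By (3.1) and (2.2),

$$(\nu_{k+1}-\zeta)^{\mathsf T}(s_{k+1}-\bar s)\geqslant D_{k+1}-D(\zeta-\sigma_{k+1}\bar s)\geqslant D_{k+1}-D(\zeta).$$

Expanding the squared norm of $\nu_k-\zeta=(\nu_{k+1}-\zeta)+r_k(s_{k+1}-\bar s)$ gives (3.2). Summing (3.2) gives (3.3). □

### 3.2 Linear convergence

We can now state the improvement of (1.5). Write $d_k:=\operatorname{dist}(\lambda_k,\Lambda)$.

**Theorem 3.2 (global linear convergence)** *Suppose that assumptions 2.1 and 2.2 hold. There is an $L_0>0$ with the following property. For every $\lambda_0\in\mathbb R^m$ and all parameters $r_k>0$, the constant $L:=L_0(1+d_0+|w^{\mathsf T}\lambda_0|)$ satisfies*

$$\forall\,k\geqslant0:\qquad d_{k+1}\leqslant\frac L{L+r_k}\,d_k\quad\text{and}\quad\|s_{k+1}-\bar s\|\leqslant\frac{d_k}{r_k}, \tag{3.5}$$

$$\forall\,k\geqslant1:\qquad\|s_{k+1}-\bar s\|\leqslant\frac L{r_k}\,\|s_k-\bar s\|, \tag{3.6}$$

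$$\forall\,k\geqslant1:\qquad|f(x_k)-f(\bar x)|\leqslant(\|\lambda_0\|+2d_0)\,\|s_k-\bar s\|. \tag{3.7}$$

*In particular, under assumption 2.1 and condition (2.3), these estimates hold with $L=L_0(1+d_0)$.*

Proof. Apply (3.2) to the first iteration of the algorithm restarted at $\lambda_k$, with $\zeta=\operatorname{proj}_\Lambda(\lambda_k)$. Since $\zeta-r_k\bar s\in\Lambda$ by (2.2), we get

$$d_{k+1}^2+r_k^2e_{k+1}^2+2r_kD_{k+1}\leqslant d_k^2. \tag{3.8}$$

This gives $d_k\leqslant d_0$ and the second estimate in (3.5).

Let $\bar\lambda:=\operatorname{proj}_\Lambda(\lambda_0)$. By (3.3), $\|\nu_k-\bar\lambda\|\leqslant d_0$, hence $\|\nu_k-\lambda_0\|\leqslant2d_0$. As $w$ is orthogonal to $\bar s$,

$$|w^{\mathsf T}\lambda_k|=|w^{\mathsf T}\nu_k|\leqslant|w^{\mathsf T}\lambda_0|+2\|w\|d_0. \tag{3.9}$$

With $L_0:=L_1(1+2\|w\|)$, the error bound (2.4) therefore gives $d_k^2\leqslant LD_k$ for all $k$. For $k\geqslant1$, the subgradient inequality gives $D_k\leqslant e_kd_k$, so that $d_k\leqslant Le_k$. Together with $e_{k+1}\leqslant d_k/r_k$, this proves (3.6).

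Inserting $e_{k+1}\geqslant d_{k+1}/L$ and $D_{k+1}\geqslant d_{k+1}^2/L$ in (3.8) gives $(1+r_k/L)^2d_{k+1}^2\leqslant d_k^2$. This is the first estimate in (3.5).

Finally, $\varphi(x_k,y_k,\bar\lambda)\leqslant0\leqslant\varphi(x_k,y_k,\lambda_k)$ and (2.1) yield

$$\bar\lambda^{\mathsf T}(s_k-\bar s)\leqslant f(x_k)-f(\bar x)\leqslant\lambda_k^{\mathsf T}(s_k-\bar s)\leqslant\nu_k^{\mathsf T}(s_k-\bar s).$$

Both $\|\bar\lambda\|$ and $\|\nu_k\|$ are at most $\|\lambda_0\|+2d_0$, which proves (3.7). □

**Remarks 3.3** (i) When $p=0$, condition (2.3) holds with $x^\circ=\bar x$. Theorem 3.2 thus contains (1.5). It also gives linear convergence for an arbitrarily small constant parameter, whereas (1.5) gives no contraction for $r_k\leqslant L$.

(ii) The growth of $L$ with $d_0$ cannot be reduced. For $f=0$, $A=0$, and $C=[-1,1]$, an example from [7], one has $D(\lambda)=|\lambda|$. If $r_0<d_0$, then $d_1=d_0-r_0$, and (3.5) forces $L\geqslant d_0-r_0$.

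(iii) A Hölder continuous gradient is not enough. Take $f(x)=|x|^a/a$ on $X=\mathbb R$, with $1<a<2$ and the relaxed constraint $x=0$. Then $D(\lambda)=|\lambda|^b/b$ with $b=a/(a-1)>2$. For a constant parameter $r$ and $\lambda_0\neq0$, the ratio $d_k/d_{k+1}=1+rd_{k+1}^{\,b-2}$ tends to one.

## 4 Speed of convergence with a small trust region

This section deals with the trust region problem. Theorem 3.2 and lemma 2.4 settle the case $\Delta>\Delta_0$, so in sections 4.1 to 4.3 we suppose that $\Delta\leqslant\Delta_0$.

Let $\Gamma$ be a Lipschitz constant of $\nabla f$ on $X$, and set $a_k:=x_k-\bar x$. The letter $K$ denotes a constant that may change from line to line. It depends on the problem and on $\lambda_0$, but not on $k$ or on the augmentation parameters.

For $k\geqslant1$, the multiplier $\mu_k\geqslant0$ of the ball satisfies

$$\nabla f(x_k)+A^{\mathsf T}\lambda_k+\mu_kx_k=0,\qquad\mu_k(\Delta-\|x_k\|)=0. \tag{4.1}$$

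By (2.8),

$$\|a_k\|^2\leqslant2\|\xi\|\,e_k. \tag{4.2}$$

### 4.1 Estimates on the multipliers

**Lemma 4.1 (growth of the multipliers)**

(i) *For $k\geqslant1$, there hold $\|\nu_k\|\leqslant K(1+\sigma_k^{1/3})$ and $|\mu_k-\kappa\sigma_k|\leqslant K(1+\|\nu_k\|)$.*

(ii) *If $k\geqslant0$ and $\lambda_k\in N_C(\bar y)$, then $e_{k+1}\leqslant\|A\|\,\|a_{k+1}\|$.*

(iii) *If $\sigma_k\to\infty$, then $(x_k,y_k)\to(\bar x,\bar y)$, and $\lambda_k\in N_C(\bar y)$ for large $k$.*

Proof. [(i)] Use (3.3) with $\zeta=\eta+\sigma_k^{1/3}\xi$. Lemma 2.5 gives $2\sigma_kD(\zeta)\leqslant\|\bar h\|^2\sigma_k^{2/3}$, and the first estimate follows. By (4.1) and (2.7),

$$\mu_k\Delta=\|\nabla f(x_k)+A^{\mathsf T}\nu_k-\kappa\sigma_k\bar x\|.$$

This gives the second estimate, since $\|\bar x\|=\Delta$ and $\nabla f$ is bounded on $X$.

[(ii)] Minimization in $y$ in (1.2) gives $y_{k+1}=\operatorname{proj}_C(Ax_{k+1}+\lambda_k/r_k)$. Since $\lambda_k/r_k-\bar s\in N_C(\bar y)$, we also have $\bar y=\operatorname{proj}_C(A\bar x+\lambda_k/r_k)$. The claim follows because $I-\operatorname{proj}_C$ is nonexpansive.

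[(iii)] Lemma 3.1 (ii) with $j=1$ gives $e_k\to0$. Then $a_k\to0$ by (4.2), and $y_k=Ax_k+s_k\to\bar y$. Hence $\lambda_k\in N_C(y_k)\subseteq N_C(\bar y)$ for large $k$. □

### 4.2 The critical radius

**Theorem 4.2 (exact orders at the critical radius)** *Suppose that $\Delta=\Delta_0$, $\Lambda=\varnothing$, and $\sigma_k\to\infty$. Then, for every $\lambda_0$,*

$$\|s_k-\bar s\|\asymp\sigma_k^{-2/3},\qquad\|x_k-\bar x\|\asymp\sigma_k^{-1/3},\qquad\mu_k\asymp\sigma_k^{1/3}.$$

The upper bound adapts the subgradient estimate of Gu and Yang [8; 2023] for the proximal algorithm. A proof of their estimate by a potential function is given in [3; 2026].

Proof. Here $\kappa=0$ and $\bar h\neq0$. Lemma 4.1 (i) gives $\mu_k=O(\sigma_k^{1/3})$.

[Lower bounds] For large $k$, lemma 4.1 (iii) and $A\bar h\in T_C(\bar y)$ give $\lambda_k^{\mathsf T}A\bar h\leqslant0$. Take the scalar product of the first equation in (4.1) with $\bar h$. By lemma 2.5,

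$$0\leqslant-\|\bar h\|^2+(\Gamma+\mu_k)\|a_k\|\,\|\bar h\|,\qquad\text{so that}\qquad\|\bar h\|\leqslant(\Gamma+\mu_k)\|a_k\|. \tag{4.3}$$

Hence $\liminf\sigma_k^{1/3}\|a_k\|>0$. By (4.2), $\liminf\sigma_k^{2/3}e_k>0$.

[Upper bounds] By lemma 4.1 (i), $\lambda_k/\sigma_k\to-\bar s$. The normal cones to $C$ are closed and finite in number, and $\lambda_k\in N_C(y_k)$. There is therefore a $j\geqslant1$ such that $-\bar s\in N_C(y_k)$ for all $k\geqslant j$.

Since also $-\bar s\in N_C(\bar y)$ and $A^{\mathsf T}\bar s=0$, we get $\bar s^{\mathsf T}(s_k-\bar s)=\bar s^{\mathsf T}(y_k-\bar y)=0$. Thus $e_k^2=\|s_k\|^2-\|\bar s\|^2$ is nonincreasing for $k\geqslant j$.

Let $\zeta$ satisfy $D(\zeta)<\infty$. For $k\geqslant j$, set $\tau_k:=\sigma_k-\sigma_j$ and

$$V_k:=\tau_k^2e_k^2+2\tau_k\big(D_k-D(\zeta)\big)+\|\nu_k-\zeta\|^2.$$

By $e_{k+1}\leqslant e_k$, inequality (3.2), and lemma 3.1 (i),

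$$V_{k+1}-V_k\leqslant(2\tau_kr_k+r_k^2)e_{k+1}^2+2\tau_k(D_{k+1}-D_k)-r_k^2e_{k+1}^2\leqslant0.$$

Consequently, $\tau_k^2e_k^2\leqslant\|\nu_j-\zeta\|^2+2\tau_kD(\zeta)$. For $\zeta=\eta+\sigma_k^{1/3}\xi$, the right hand side is $O(\sigma_k^{2/3})$, so $e_k=O(\sigma_k^{-2/3})$. Then (4.2) gives $\|a_k\|=O(\sigma_k^{-1/3})$, and (4.3) gives $\liminf\sigma_k^{-1/3}\mu_k>0$. □

### 4.3 Subcritical radii

Suppose now that $\Delta<\Delta_0$, and set $u_k:=\kappa\sigma_ka_k$. The key fact is that $\{\nu_k\}$ is bounded even when $\Lambda$ is empty.

**Lemma 4.3 (boundedness of $\nu_k$)** *If $\Delta<\Delta_0$, then $\|\nu_k\|\leqslant K$ for all $k$. If moreover $\sigma_k\to\infty$, then*

$$\sum_{k\geqslant1}\frac{r_{k-1}}{\sigma_k}\,\|u_k-\bar h\|^2<\infty. \tag{4.4}$$

Proof. We first bound $D_k$ from below so as to match (2.10). For large $t>0$, set

$$\varepsilon:=1-\Big(1-\frac{\|\bar h\|^2}{t^2\Delta^2}\Big)^{1/2},\qquad x:=(1-\varepsilon)\bar x+\frac{\bar h}t,\qquad y:=\bar y+\frac{A\bar h}t.$$

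Then $\|x\|=\Delta$, $y\in C$, and $y-Ax-\bar s=\varepsilon A\bar x$. With remainders that depend only on the problem,

$$\varepsilon=\frac{\|\bar h\|^2}{2t^2\Delta^2}+O(t^{-4}),\qquad f(\bar x)-f(x)=\frac{\|\bar h\|^2}t+O(t^{-2}).$$

Take $t=\kappa\sigma_k$. By (2.7), $\lambda_k^{\mathsf T}A\bar x=\nu_k^{\mathsf T}A\bar x-t\Delta^2$. Using lemma 4.1 (i), we find a $\sigma_*\geqslant1$, depending only on the problem, such that $\sigma_k\geqslant\sigma_*$ implies

$$D_k\geqslant\varphi(x,y,\lambda_k)\geqslant\frac{\|\bar h\|^2}{2t}-\frac{K(1+\|\nu_k\|)}{t^2}\geqslant\frac{\|\bar h\|^2}{2t}-K\sigma_k^{-5/3}.$$

Since $t\xi=-\sigma_k\bar s$, this estimate, (3.1), and (2.10) give

$$(\nu_k-\eta)^{\mathsf T}(s_k-\bar s)=D_k-\varphi(x_k,y_k,\eta+t\xi)\geqslant\frac{\|u_k-\bar h\|^2}{2\kappa\sigma_k}-K\sigma_k^{-5/3}.$$

Now $\nu_{k-1}-\eta=(\nu_k-\eta)+r_{k-1}(s_k-\bar s)$. Hence, whenever $\sigma_k\geqslant\sigma_*$,

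$$\|\nu_k-\eta\|^2+\frac{r_{k-1}}{\kappa\sigma_k}\|u_k-\bar h\|^2\leqslant\|\nu_{k-1}-\eta\|^2+Kr_{k-1}\sigma_k^{-5/3}. \tag{4.5}$$

The sum of $r_{k-1}\sigma_k^{-5/3}$ over these indices is at most $1+\int_1^\infty\sigma^{-5/3}\,d\sigma=5/2$. For the earlier indices, $\|\nu_k\|\leqslant K$ by lemma 4.1 (i). Summing (4.5) proves both claims. □

The exceptional situation in the next theorem is the *collinearity condition*

$$\nabla f(\bar x)+A^{\mathsf T}N_C(\bar y)\subseteq\mathbb R\bar x. \tag{4.6}$$

It says that the gradients at $\bar x$ of the objective and of all the active constraints of (1.4) are multiples of $\bar x$. This is the case, for instance, if $n=1$.

**Theorem 4.4 (behavior below the critical radius)** *Suppose that $\Delta<\Delta_0$ and $\sigma_k\to\infty$.*

(i) *There hold $\kappa\sigma_k(x_k-\bar x)\to\bar h$ and $\|s_k-\bar s\|=O(1/\sigma_k)$.*

(ii) *Either $(x_k,s_k)=(\bar x,\bar s)$ for all large $k$ or, for every $\gamma>\|A\|^2/\kappa$,*

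$$\liminf_{k\to\infty}\ \sigma_k^{1+\gamma}\|x_k-\bar x\|>0\qquad\text{and}\qquad\liminf_{k\to\infty}\ \sigma_k^{2+2\gamma}\|s_k-\bar s\|>0. \tag{4.7}$$

(iii) *If (4.6) holds, the first alternative occurs for every $\lambda_0$. If (4.6) fails, then for every $r_0>0$ there is a $\lambda_0$ for which (4.7) holds. If $\Lambda=\varnothing$, then (4.7) holds for every $\lambda_0$.*

Proof. [Preliminaries] Let $\Pi$ be the orthogonal projector on $\{\bar x\}^\perp$. For $k\geqslant0$, set

$$z_k:=-\Pi\big(\nabla f(\bar x)+A^{\mathsf T}\lambda_k\big).$$

Since $\Pi A^{\mathsf T}\bar s=0$, one may replace $\lambda_k$ by $\nu_k$ in this definition. Thus $\{z_k\}$ is bounded, and

$$z_{k+1}-z_k=r_k\Pi A^{\mathsf T}(s_{k+1}-\bar s). \tag{4.8}$$

By lemmas 4.1 and 4.3, $|\mu_k-\kappa\sigma_k|\leqslant K$. For large $k$, we therefore have $\mu_k>0$ and $\|x_k\|=\Delta$, whence $\|a_k-\Pi a_k\|=\|a_k\|^2/(2\Delta)$. By (4.1),

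$$z_k=\Pi\big(\nabla f(x_k)-\nabla f(\bar x)\big)+\mu_k\Pi a_k.$$

It follows that, for large $k$,

$$\|z_k-u_k\|\leqslant\Big(\frac{\Gamma+K}{\kappa\sigma_k}+\frac{\|a_k\|}{2\Delta}\Big)\|u_k\|, \tag{4.9}$$

and the factor in parentheses tends to zero. Let $\gamma>\|A\|^2/\kappa$. By (4.8), (4.9), and points (ii) and (iii) of lemma 4.1, for large $k$,

$$\|z_{k+1}-z_k\|\leqslant r_k\|A\|^2\|a_{k+1}\|\leqslant\gamma\,\frac{r_k}{\sigma_{k+1}}\,\|z_{k+1}\|. \tag{4.10}$$

[(i)] By (4.9), $\{u_k\}$ is bounded. Hence $\|a_k\|=O(1/\sigma_k)$, and lemma 4.1 (ii) gives $e_k=O(1/\sigma_k)$. Using (4.9) again, $\|z_k-u_k\|=O(1/\sigma_k)$.

Set $\omega_k:=\|z_k-\bar h\|$. Since $\sum r_k/\sigma_{k+1}^3<\infty$, (4.4) gives

$$\sum_k\frac{r_k}{\sigma_{k+1}}\,\omega_{k+1}^2<\infty.$$

We conclude by a slow variation argument, similar to one in [1; 1998]. By (4.10),

$$\max(0,\omega_{k+1}^3-\omega_k^3)\leqslant3\omega_{k+1}^2\|z_{k+1}-z_k\|=O\Big(\frac{r_k}{\sigma_{k+1}}\,\omega_{k+1}^2\Big).$$

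The nonnegative sequence $\{\omega_k^3\}$ has summable increases, so it converges. On the other hand, $\sum r_k/\sigma_{k+1}$ diverges, because $\sum_{i=j}^{k-1}r_i/\sigma_{i+1}\geqslant1-\sigma_j/\sigma_k$ for all $j<k$. The limit must therefore be zero, and $u_k\to\bar h$.

[(ii)] By (4.10) and $\exp(r_k/\sigma_{k+1})\leqslant\sigma_{k+1}/\sigma_k$, for large $k$,

$$\|z_k\|\leqslant\Big(1+\gamma\frac{r_k}{\sigma_{k+1}}\Big)\|z_{k+1}\|\leqslant\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^\gamma\|z_{k+1}\|.$$

Thus $\sigma_k^\gamma\|z_k\|$ is eventually nondecreasing. If $z_k\neq0$ infinitely often, then (4.7) follows from (4.9) and (4.2). Otherwise, (4.9) gives $x_k=\bar x$ for large $k$, and lemma 4.1 (ii) then gives $s_k=\bar s$.

[(iii)] Under (4.6), lemma 4.1 (iii) gives $z_k=0$ for large $k$, so the first alternative occurs. If $\Lambda=\varnothing$, then $\bar h\neq0$, and point (i) excludes that alternative.

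Suppose now that (4.6) fails. Choose $\lambda^\circ\in N_C(\bar y)$ such that $g:=\nabla f(\bar x)+A^{\mathsf T}\lambda^\circ$ satisfies $\Pi g\neq0$. Start from $\lambda_0:=\lambda^\circ+T\xi\in N_C(\bar y)$, with $T>0$. Then $z_0=-\Pi g\neq0$. As in the proof of (2.10),

$$D_0\leqslant\sup_a\Big(-g^{\mathsf T}a-\frac T2\|a\|^2\Big)=\frac{\|g\|^2}{2T}.$$

Lemma 3.1 (ii) gives $e_k^2\leqslant\|g\|^2/(Tr_0)$ for all $k\geqslant1$. By (4.2), $(s_k,y_k)$ is then close to $(\bar s,\bar y)$, uniformly in $k\geqslant1$, when $T$ is large. Recall also that $\bar x^{\mathsf T}A^{\mathsf T}\bar s=\kappa\Delta^2>0$. We can therefore fix $T>\|g\|/\Delta$ such that

$$\lambda_k\in N_C(\bar y)\quad\text{and}\quad\bar x^{\mathsf T}A^{\mathsf T}s_{k+1}\geqslant0,\qquad\forall\,k\geqslant0.$$

The numbers $m_k:=-\bar x^{\mathsf T}(\nabla f(\bar x)+A^{\mathsf T}\lambda_k)/\Delta^2$ are then nondecreasing, with $m_0=T-\bar x^{\mathsf T}g/\Delta^2>0$.

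Assume that $z_{k+1}=0$ for some $k\geqslant0$. Then $\nabla f(\bar x)+A^{\mathsf T}\lambda_{k+1}=-m_{k+1}\bar x$. By convexity and (2.8), $\bar x$ is the unique minimizer of $f(x)+\lambda_{k+1}^{\mathsf T}Ax$ on $X$, so $x_{k+1}=\bar x$. Lemma 4.1 (ii) gives $s_{k+1}=\bar s$, and (4.8) gives $z_k=0$. By backward induction $z_0=0$, a contradiction. Hence no $z_k$ vanishes, and (4.7) holds. □

### 4.4 Characterization of linear convergence

We say that $s_k\to\bar s$ *R-linearly* if $\limsup e_k^{1/k}<1$.

**Corollary 4.5 (linear convergence with a trust region)** *Consider the trust region problem, and fix parameters with $0<\inf r_k\leqslant\sup r_k<\infty$. Then $s_k\to\bar s$ R-linearly for every $\lambda_0$ if and only if one of the following conditions holds:*

(i) $\Delta>\Delta_0$;

(ii) $\Delta=\Delta_0$ *and* $\Lambda\neq\varnothing$;

(iii) $\Delta<\Delta_0$ *and (4.6) holds.*

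Proof. In cases (i) and (ii), apply lemma 2.4 and (3.5). In case (iii), theorem 4.4 gives finite termination. In all other cases, $\sigma_k\asymp k$, and theorem 4.2 or 4.4 provides a $\lambda_0$ for which $e_k$ is eventually bounded below by a power of $1/k$. □

Failure occurs even with a strongly convex quadratic objective, which is the setting of the question in [4].

**Examples 4.6** Let $n=2$ and $r_k\equiv r$.

1. Take $f(x)=\frac12\|x\|^2+x^{(2)}$, $Ax=x^{(1)}$, and $C=\{1\}$, so that $\Delta_0=1$. For $\Delta\leqslant1$, one finds $\bar x=(\Delta,0)$ and $\bar h=(0,-1)$. Hence $\|x_k-\bar x\|\asymp k^{-1/3}$ if $\Delta=1$, and $\|x_k-\bar x\|\asymp k^{-1}$ if $\Delta<1$.

2. Take $f(x)=\frac12\|x\|^2$, $A=I$, and $C=\{b\}$ with $\|b\|>\Delta$. Then $\kappa=\|b\|/\Delta-1$ and $\Lambda\neq\varnothing$. By (4.1) and (4.8),
$$z_k=\Big(1+\frac r{1+\mu_{k+1}}\Big)z_{k+1},\qquad\text{where }\mu_k=\kappa rk+O(1).$$
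If $\lambda_0\notin\mathbb Rb$, it follows that $\|z_k\|\asymp k^{-1/\kappa}$, and (4.9) gives $e_k=\|a_k\|\asymp k^{-1-1/\kappa}$.

The second example shows that the existence of multipliers does not suffice in theorem 3.2. Since $\kappa>0$ is arbitrary there, it also shows that the exponent in the bound $O(1/\sigma_k)$ cannot be increased for the whole class of problems.

## 5 The revised AL algorithm

Faster convergence can always be sought by increasing $r_k$, usually at the price of ill-conditioned subproblems. Below the critical radius, however, the multiplier of the ball grows like $\kappa\sigma_k$ and regularizes the subproblem. This suggests letting $r_k$ follow that multiplier.

We state the rule for the general problem (1.1), assuming that $c(x)<0$ for some $x\in P$. The constraint $c(x)\leqslant0$ then has a multiplier in every solvable subproblem [13; theorem 28.2].

> **Revised AL algorithm to solve (1.1)**
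>
> Choose $\lambda_0\in\mathbb R^m$ and $\rho>0$, and set $\mu_0:=0$. For $k=0,1,2,\dots$:
>
> 1. Set $r_k:=\rho\,(1+\|\mu_k\|)$.
> 2. Solve (1.2), and let $\mu_{k+1}\in\mathbb R^p_+$ be a multiplier of $c(x)\leqslant0$ in that subproblem.
> 3. Compute $\lambda_{k+1}$ by (1.3).

We assume below that $D(\lambda_0)<\infty$. This holds for $\lambda_0=0$ if $X$ is bounded, and can always be arranged by one preliminary iteration.

**Theorem 5.1 (global linear convergence of the revised algorithm)** *Suppose that assumption 2.1 holds, that $c(x)<0$ for some $x\in P$, and that $D(\lambda_0)<\infty$. Suppose also that either*

(a) *assumption 2.2 holds, or*

(b) *some $(\hat x,\hat y)\in P\times C$ satisfies $\|\hat y-A\hat x\|<\|\bar s\|$.*

*Then there are $K,L>0$, independent of $\rho$, such that*

$$\forall\,k\geqslant0:\qquad\|s_{k+1}-\bar s\|\leqslant K\left[\frac1\rho\Big(\frac L{L+\rho}\Big)^k\right]^\theta. \tag{5.1}$$

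*In case (a), $\theta=1$ and $r_k\leqslant K\rho$. In case (b), $\theta=\frac12$ and $r_k\leqslant K(1+\|\mu_{k+1}\|)$. For the trust region problem, (5.1) holds with $\theta=1$ whenever $\Delta\neq\Delta_0$ or $\Lambda\neq\varnothing$.*

Proof. For $k\geqslant1$, the optimality conditions of the subproblem show that $(x_k,y_k)$ maximizes $\varphi(x,y,\lambda_k)-\mu_k^{\mathsf T}c(x)$ on $P\times C$, with $\mu_k^{\mathsf T}c(x_k)=0$. Hence

$$\varphi(x,y,\lambda_k)-\mu_k^{\mathsf T}c(x)\leqslant D_k\leqslant D_0,\qquad\forall\,(x,y)\in P\times C. \tag{5.2}$$

[Case (a)] Estimate (5.1) follows from (3.5) and $r_k\geqslant\rho$. Evaluating (5.2) at $(x^\circ,y^\circ)$ and using (3.9) gives $-\mu_k^{\mathsf T}c(x^\circ)\leqslant K$. Since $c(x^\circ)<0$, the multipliers $\mu_k$ are bounded independently of $\rho$.

[Case (b)] Set $\hat s:=\hat y-A\hat x$. Then $\bar s^{\mathsf T}(\bar s-\hat s)>0$, and $c(\hat x)\neq0$ because $\hat x\notin X$. By (5.2),

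$$\|\mu_k\|\,\|c(\hat x)\|\geqslant\sigma_k\,\bar s^{\mathsf T}(\bar s-\hat s)+\nu_k^{\mathsf T}(\hat s-\bar s)-f(\hat x)+f(\bar x)-D_0.$$

Moreover, $\|\nu_k-\lambda_0\|^2\leqslant2\sigma_kD_0$ by (3.3). There are thus $\alpha_1,\alpha_2>0$, independent of $\rho$, such that

$$\|\mu_k\|\geqslant\alpha_1\sigma_k-\alpha_2,\qquad\forall\,k\geqslant0.$$

This gives $r_k\leqslant\sigma_{k+1}\leqslant K(1+\|\mu_{k+1}\|)$. It also gives $r_k\geqslant\rho(1+\alpha_1\sigma_k)/(1+\alpha_2)$. With $L:=(1+\alpha_2)/\alpha_1$, we obtain $1+\alpha_1\sigma_{k+1}\geqslant(1+\rho/L)(1+\alpha_1\sigma_k)$, and therefore

$$\sigma_{k+1}\geqslant r_k\geqslant\frac\rho{1+\alpha_2}\Big(1+\frac\rho L\Big)^k. \tag{5.3}$$

Lemma 3.1 (ii) with $j=0$ now yields (5.1) with $\theta=\frac12$.

[Trust region problem] If $\Delta>\Delta_0$, or if $\Delta=\Delta_0$ and $\Lambda\neq\varnothing$, then (a) holds by lemma 2.4. If $\Delta<\Delta_0$, then $\|s_\infty\|<\|\bar s\|$, so (b) holds. In that case, lemma 4.3 gives $e_{k+1}=\|\nu_{k+1}-\nu_k\|/r_k\leqslant K/r_k$, with $K$ independent of the parameters. Then (5.3) yields (5.1) with $\theta=1$. □

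The problems that satisfy neither (a) nor (b) are borderline ones. Indeed, the minimum of $\max_jc_j$ over the minimizers of $\operatorname{dist}(Ax,C)$ on $P$ is then exactly zero.

For the trust region problem with $\Delta<\Delta_0$, the growth of $r_k$ does not make the subproblems ill-conditioned, in the following sense. The iterate $x_{k+1}$ minimizes

$$x\mapsto f(x)+\frac{r_k}2\operatorname{dist}\Big(Ax+\frac{\lambda_k}{r_k},C\Big)^2+\frac{\mu_{k+1}}2\|x\|^2.$$

This function is strongly convex with modulus $\mu_{k+1}$, and its gradient is Lipschitz on $X$ with constant $\Gamma+r_k\|A\|^2+\mu_{k+1}$. Since $r_k\leqslant\sigma_{k+1}$ and $\mu_{k+1}=\kappa\sigma_{k+1}+O(1)$, the ratio of the second constant to the first has upper limit at most $1+\|A\|^2/\kappa$, whatever $\rho$ is.

The one trust region case left out of theorem 5.1 is beyond the reach of any rule of this kind.

**Proposition 5.2 (the remaining case)** *Suppose that $\Delta=\Delta_0$, $\Lambda=\varnothing$, $\sigma_k\to\infty$, and $r_k=O(1+\mu_k+\mu_{k+1})$. Then $\liminf k\,\|s_k-\bar s\|>0$.*

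Proof. By theorem 4.2, $r_k=O(\sigma_{k+1}^{1/3})$. Hence $\sigma_{k+1}^{2/3}-\sigma_k^{2/3}\leqslant r_k\sigma_{k+1}^{-1/3}=O(1)$, so that $\sigma_k^{2/3}=O(k)$. The conclusion follows from $e_k\asymp\sigma_k^{-2/3}$. □

## 6 Perspectives

The characterization in corollary 4.5 concerns a single Euclidean ball, and hence also an ellipsoid after an affine change of variables. For general nonlinear constraints, theorems 3.2 and 5.1 give sufficient conditions only. It would be useful to know when the exponent $\theta=\frac12$ in case (b) can be raised to one, as it can for a ball.

Below the critical radius, theorem 4.4 only places a nonvanishing error $\|s_k-\bar s\|$ between two powers of $\sigma_k$. The second of examples 4.6 shows that the true exponent depends on the data, and we do not have a general formula for it. Finally, all our results assume exact solutions of the subproblems, and inexact versions of the revised algorithm remain to be studied.
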